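\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\Count}{\textnormal{\textsc{Count}}}
\newcommand{\Replay}{\textnormal{\textsc{Replay}}}

\title{Flow-Controlled LLM Inference with Eviction:\\ Instability at Half Load and a Sharp Stability Law for Replay}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A large language model (LLM) server must admit requests whose memory grows for an unknown number of steps. Flow control addresses this problem by capping the activations per step and evicting the newest requests upon overflow. We show that this policy can be unstable at any load above one half, even when its budget lies strictly between the arrival rate and the capacity. On the same workload, no budget sustains much more than three quarters of capacity. The cause is that evicted requests are long and return in bursts. We repair the policy by rewinding the arrival sequence after an eviction and replaying it at bounded speed. For the repaired policy we prove a stability condition for every budget and every bounded length distribution, and show that it is asymptotically sharp. If the budget is $\beta$ times the capacity, the worst-case stable load at large memory is exactly $\beta$ for $\beta\le1$ and $\beta-\sqrt{\beta^2-\beta}$ for $\beta>1$. A variant that replays arrival times is asymptotically throughput-optimal, needs neither the arrival rate nor the length distribution, and serves almost every request with no delay.
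\end{abstract}

\section{Introduction}

The number of requests that an LLM server can process together is limited by its key-value (KV) cache. A request takes one more unit of this cache with each token it generates, and its final length is unknown. A batch that fits now may therefore overflow later. The server then evicts some requests and runs them again.

Greedy admission handles this poorly. Ao, Dong, Luo and Simchi-Levi \cite{ao} show that identical requests fall into an eviction cycle that can cost half of the throughput. Both they and Dong and Cao \cite{dc} propose limiting the admission rate. Dong and Cao prove that no policy is stable above a rate $b^*$, the memory divided by the mean memory--time area of a request. For known output lengths they prove stability of a flow-controlled policy. For unknown lengths they combine an activation budget with last-in, first-out (LIFO) eviction, estimate the frequency of overflow, and suggest a grid search for the budget.

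This leaves three questions. Is the policy stable when lengths are unknown? How does the sustainable load depend on the budget? And, as asked in \cite{dc}, can one policy combine greedy admission in light traffic with flow control in heavy traffic?

All three depend on what happens after an overflow. The evicted requests are those that have not finished, so they are longer than typical requests. A budget that counts requests lets them back in much faster than they first entered. Our results are the following.

\begin{itemize}
\item \emph{Instability.} We construct a bounded i.i.d.\ workload on which the policy of \cite{dc} is almost surely unstable for all arrival rates above $(\frac12+\epsilon)b^*$ and all budgets above $(\frac34+\epsilon)b^*$, at every sufficiently large memory (Theorem~\ref{thm:bad}). The constant $\frac12$ is optimal.
\item \emph{A sharp stability law.} We change the policy so that, after an eviction, completed requests also consume budget. We prove a stability condition for every workload and budget, with relative margin $O(\sqrt{L\log^3M/M})$, where $M$ is the memory and $L$ is the largest request (Theorem~\ref{thm:main}). It yields the exact worst-case stable load at every budget (Theorem~\ref{thm:curve}).
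\item \emph{No tuning.} Pacing the replay by arrival times gives a policy that is greedy until an overflow occurs. It is stable up to $(1-o(1))b^*$, and all but a fraction $1/M$ of the requests have the smallest possible latency (Theorem~\ref{thm:clock}).
\end{itemize}

\subsection{Related Work}

\paragraph{LLM Inference.} The closest works are \cite{dc} and \cite{ao}. The analysis in \cite{ao} uses a deterministic saturated model, and its factor of two concerns admission with no rate limit. We show that the same loss occurs in a stochastic queue under a limit strictly below capacity. Nie, Si and Zhou \cite{nie} prove stability below $(1-L/M)b^*$ when the cache can be swapped out at no cost, so that no work is repeated. Evenly spaced starts for identical requests are analyzed in \cite{feng,wu}, and \cite{wu} decomposes memory into time windows much as we do. Jaillet et al.\ \cite{jaillet} study competitive ratios under a cache constraint. Feng et al.\ \cite{feng,feng2} obtain constant ratios with unknown lengths and restarts. We are not aware of an earlier sharp stability condition for rate-limited admission with restarts.

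\paragraph{Queueing Theory.} An overload that sustains itself is called a metastable failure \cite{bronson}. In multi-turn LLM serving, such failures arise from the loss of cached prefixes \cite{chung}, and Valse, Samani and Jannesari \cite{valse} prove almost sure collapse under uncapped admission. Our example has single-turn requests and a cap that keeps arrival bursts out of memory. As in \cite{valse}, we finish with a zero--one law. Our replay rule is modeled on go-back-$N$ retransmission \cite{bg}. Its analysis uses virtual deadlines as in network calculus \cite{lt}, Loynes' construction \cite{loynes}, and an elementary version of the staircase discrepancy bounds from geometric matching \cite{ls}.

\section{Model and Problem Formulation}

\subsection{Problem Formulation}

We use the model of \cite{dc}. Time has slots $t=1,2,\ldots$, and the system starts empty. The numbers of arrivals per slot are i.i.d.\ with mean $\lambda>0$. Requests are numbered in order of arrival, and request $i$ arrives at the beginning of slot $r_i$. Its prompt and output lengths $(l_i,o_i)$ are positive integers. These pairs are i.i.d.\ with law $\nu$, are independent of the arrivals, and satisfy $l_i+o_i\le L\le M$.

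A request has age $1$ in the slot of its activation. At age $a$ it needs $l_i+a$ units of memory, and it completes at the end of the slot in which it has age $o_i$. The requests decoded in a slot may need at most $M$ units in total. An evicted request loses its progress and keeps its lengths. The scheduler does not know $o_i$ in advance. We write
\[
w(l,o)=\sum_{a=1}^{o}(l+a),\qquad b^*=\frac{M}{\E w},\qquad \rho=\frac{\lambda}{b^*}.
\]
If the load $\rho$ exceeds $1$, the backlog grows linearly under every policy \cite[Proposition 3.5]{dc}.

\subsection{Evaluation Metrics}

\paragraph{Latency.} The latency of a request is the number of slots from its arrival to its completion, both included. It is at least $o_i$. The system is \emph{stable} if the largest latency among the arrivals of slot $t$ is tight as $t$ varies.

\paragraph{Throughput.} For a policy with budget $b$, let $\lambda^*(\nu,M,b)$ be the supremum of the Poisson rates at which it is stable. Its \emph{worst-case stable load} at relative budget $\beta>0$ is
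\[
\Phi(\beta)=\inf_{\nu}\ \liminf_{M\to\infty,\ b/b^*\to\beta}\ \frac{\lambda^*(\nu,M,b)}{b^*}.
\]
Here $\nu$ ranges over laws with bounded support, and $M$ and $b$ are integers. Since $\nu$ is fixed before $M$ grows, single requests are negligible relative to the memory.

\section{Methodology}

\subsection{Flow Control by Counting Requests}

We call Algorithm 2 of \cite{dc}, with a constant integer budget $b$, the policy \Count. In each slot its \emph{candidates} are the active requests and the first $b$ waiting requests. If they do not fit, the slot \emph{overflows}, and candidates are evicted from the newest backwards until the rest fit. The rest are decoded. The queue is kept in order of original arrival, so evicted requests return to its front. Any $b\ge M$ gives greedy admission.

\begin{theorem}\label{thm:bad}
For every $\epsilon\in(0,1/10]$ there are a law $\nu$ with bounded support and a number $M_0$ with the following property. Let $M\ge M_0$ and $b\ge(\frac34+\epsilon)b^*$, and let the arrivals be Poisson with $\lambda\ge(\frac12+\epsilon)b^*$. Then under \Count{} the number $Q_t$ of unfinished requests satisfies
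\[
\liminf_{t\to\infty}Q_t/t\ge\epsilon b^*/2\qquad\text{almost surely.}
\]
\end{theorem}

Stability also requires $\lambda\le b$. On this workload, therefore, no budget sustains a load above $\frac34+\epsilon$.

The following heuristic explains the constants. Suppose that most requests are very short and the others have output length $H$. About $n=M/H$ long requests fit at their peak, and a budget $\beta b^*$ starts $2\beta n$ new long requests per $H$ slots. Now let $n$ evicted long requests restart together. Memory fills after $sH$ slots, where $s+\beta s^2=1$. The $2\beta sn$ long requests started by then are all evicted as the first group grows. They form the next burst, which is at least as large when $\beta\ge\frac34$. Only $n$ long requests complete per cycle, against a capacity of $2n$. The proof must also show that the system enters this cycle far more easily than it leaves.

The choice $\lambda=0.55b^*$ and $b\approx0.8b^*$ meets the hypotheses of the overflow estimate in \cite[Theorem 3.6]{dc}. Those hypotheses therefore do not imply stability. The proof of that estimate treats every activation as a fresh draw from $\nu$, which is not valid for evicted requests. Its explicit bound is nearly trivial on our workload.

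\subsection{Flow Control by Replay}

Algorithm~\ref{alg} gives the requests labels $x_1<x_2<\cdots$ and moves a cursor over them at speed at most one. An eviction sends the cursor back. With the \emph{budget clock} $x_i=(i-1)/b$, the cursor passes $b$ positions per slot, where $b>0$ need not be an integer. For integer $b$, the only difference from \Count{} is that positions of completed requests still consume budget. Evicted requests thus return with their original spacing.

\begin{algorithm}[t]
\caption{\Replay}\label{alg}
\begin{algorithmic}
\State \textbf{Input:} memory $M$; labels $x_1<x_2<\cdots$. Set $c_0\gets x_1$.
\For{$t=1,2,\ldots$}
\State The candidates are the unfinished requests $i$ with $r_i\le t$ and $x_i<c_{t-1}+1$
\State Evict candidates in decreasing order of index until the rest fit \Comment{LIFO}
\State Let $j$ be the first unfinished request, arrived or not, that is not kept
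\State $c_t\gets\min\{c_{t-1}+1,\ x_j\}$ \Comment{advance or rewind}
\State Decode the kept requests and remove those that complete
\EndFor
\end{algorithmic}
\end{algorithm}

For $0<\theta\le1$, define the \emph{effective area}
\[
w_\theta(l,o)=\sum_{a=1}^{o}\bigl(l+\min\{a/\theta,\ o\}\bigr).
\]
This is the area of a request that grows at speed $1/\theta$ and then stays at its peak. It is nonincreasing in $\theta$, equals $w$ at $\theta=1$, and tends to $o(l+o)$ as $\theta\to0$. The trapezoid rule for the concave function $\min\{a/\theta,o\}$ gives
\begin{equation}\label{eq:wtheta}
w_\theta\le w+(1-\theta)o^2/2\le(2-\theta)w.
\end{equation}
From now on, $\delta=C_0\sqrt{L\log^3M/M}$, where $C_0$ is a sufficiently large absolute constant.

\begin{theorem}\label{thm:main}
\Replay{} with the budget clock is stable if $b\ge(1+\delta)\lambda$ and
\begin{equation}\label{eq:main}
\lambda\,\E\bigl[w_{\lambda/b}(l,o)\bigr]\le(1-2\delta)M.
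\end{equation}
\end{theorem}

The theorem allows $b>b^*$, where a backlogged system overflows repeatedly. Its proof therefore cannot rely on overflow being rare. It compares the cursor with a slower virtual cursor and examines the first time that it falls behind. At that time every active request is old relative to its position, and the speed limit keeps their ages apart. These two facts bound the memory in use.

Apart from the factor $1-2\delta$, condition \eqref{eq:main} cannot be weakened.

\begin{proposition}\label{prop:tight}
Let all requests have lengths $(l,o)$. Let $b$ and $N\le bo$ be positive integers, $\mu=N/o$, and $M=\mu\,w_{\mu/b}(l,o)$. With Poisson arrivals of rate $\lambda>\mu$, \Replay{} with the budget clock is not stable.
\end{proposition}

The comparison with a virtual cursor also gives a guarantee for \Count.

\begin{proposition}\label{prop:count}
\Count{} is stable if $b\ge(1+\delta)\lambda$ and $\lambda\,\E[o(l+o)]\le(1-2\delta)M$. The second condition holds whenever $\rho\le\frac12-\delta$.
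\end{proposition}

\begin{theorem}\label{thm:curve}
The worst-case stable load of \Replay{} with the budget clock is
\[
\Phi_{\Replay}(\beta)=\begin{cases}\beta,&\beta\le1,\\ \beta-\sqrt{\beta^2-\beta},&\beta>1.\end{cases}
\]
For \Count, it equals $\beta$ if $\beta\le\frac12$ and equals $\frac12$ if $\beta>\frac34$. In between, it lies in $[\frac12,\beta]$.
\end{theorem}

\subsection{Flow Control without Tuning}

Condition \eqref{eq:main} depends on the budget only through $b/\lambda$. This suggests letting the arrivals set the pace. Suppose they occur at the times $\tau_i$ of a Poisson process, with $r_i=\lceil\tau_i\rceil$. For a speed $\gamma>1$, the \emph{arrival clock} is $x_i=\tau_i/\gamma$. A cursor update that involves a future request can be postponed until that request arrives, so the policy is online.

Until the first overflow we have $c_t\ge t/\gamma$, and every request is activated on arrival. After an overflow, the policy replays the recorded arrivals at $\gamma$ times their speed until it catches up.

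\begin{theorem}\label{thm:clock}
Suppose that $\gamma\ge1+\delta$ and $\lambda\,\E w_{1/\gamma}\le(1-2\delta)M$. Then \Replay{} with the arrival clock is stable. Almost surely, a long-run fraction of at least $1-1/M$ of the requests have latency exactly $o_i$. For $\gamma=1+\delta$, these conclusions hold for every $\lambda$ and $\nu$ with $\rho\le1-3\delta$.
\end{theorem}

\section{Numerical Illustration}

The table evaluates the limits in Theorem~\ref{thm:curve}; no simulation is involved.
\begin{center}
\begin{tabular}{lcccccccc}
\toprule
$\beta$&0.5&0.8&0.95&1&1.01&1.1&2&$\to\infty$\\
\midrule
\Count&0.5&0.5&0.5&0.5&0.5&0.5&0.5&0.5\\
\Replay&0.5&0.8&0.95&1&0.910&0.768&0.586&0.5\\
\bottomrule
\end{tabular}
\end{center}
Errors in the budget have very unequal costs. Under \Replay, a budget $1\%$ too small loses $1\%$ of capacity, while a budget $1\%$ too large can lose $9\%$. The arrival clock is less sensitive. By \eqref{eq:wtheta}, at large memory it sustains every load below $\gamma/(2\gamma-1)$, which is about $0.955$ for $\gamma=1.05$.

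\section{Discussion}

An activation budget protects the cache only if it also controls how evicted work returns. Counting requests can leave the system with the same worst case as greedy admission. Replaying positions recovers the full capacity.

Several questions remain. We have not determined $\Phi_{\Count}$ on $(\frac12,\frac34]$. Theorem~\ref{thm:bad} uses widely separated lengths, and its proof gives only an exponential bound in $M$ on the time to collapse. It does not cover the variant that sends evicted requests to the back of the queue. We have not optimized the constant or the logarithms in $\delta$. Finally, we follow \cite{dc} in taking slots of equal length and in restarting evicted requests from their first token. Engines that rebuild a cache in one prefill pass need a separate analysis.

\appendix
\section{Proofs}

Under both policies, the requests decoded in a slot form an initial segment of the unfinished requests, and their ages are nonincreasing in the index. A candidate is kept exactly when it fits together with the earlier candidates. The letter $C$ denotes absolute constants.

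\subsection{Proof of Theorem \ref{thm:bad}}

Choose an integer $K$ large in terms of $\epsilon$, and then take $M$ large in terms of $K$ and $\epsilon$. Put
\[
H=K^8,\qquad J=K^3,\qquad J'=K^3+K^2,\qquad p=\frac1{2H},\qquad \eta=K^{-16}.
\]
Every prompt has length $1$. With probability $1-p$ the output has length $1$. Otherwise the request is \emph{long}, and its output length is $H$, $JH$ or $J'H$ with conditional probabilities $1-2\eta$, $\eta$ and $\eta$. The last two types are \emph{rare}. Set
\[
L=J'H+1,\quad n=\frac{M}{H+1},\quad \kappa=\frac\epsilon4,\quad b_0=\lceil(3+3\epsilon)n\rceil,\quad f=\frac{(3+2\epsilon)n}{2H}.
\]
As $K\to\infty$, $\E w=(1+o(1))H/4$, so $b^*=(4+o(1))n$. Hence $b_0\le b$, and also $b_0\le4n$. All estimates below are uniform in $b\ge b_0$. Until the last step we study the \emph{saturated} system, in which all requests are present from the start.

A request is \emph{started} once it has been decoded. We reveal whether it is long when it is started. We reveal the length of a long request when it is first decoded at age $H$, which happens to at most $n$ requests per slot. Started unfinished requests are long. There are at most $M/2$ of them, since they were all decoded when the last of them was started. The \emph{state} lists them with their progress and revealed lengths, so there are finitely many states. We use two facts.

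\begin{itemize}
\item[(F1)] \emph{If a slot overflows and nothing completes in it, then the next slot overflows and decodes only requests decoded in this one.} Indeed, the decoded requests use more than $M-L\ge L^2$ units. There are thus at least $L$ of them, and one slot later they need more than $M$.
\item[(F2)] \emph{The unfinished requests known to be rare number at most $n$ and precede all other unfinished requests.} Indeed, when the last of them was decoded at age $H$, all earlier unfinished requests were decoded at age at least $H$.
\end{itemize}

A request is \emph{carried} into a slot if it was decoded in the previous slot and did not complete. The slot is \emph{open} if the carried requests need at most $M-2b_0$ units in it. An open slot decodes all carried requests and the first $b_0$ waiting ones. Let $X_t$ be the number of long requests among these $b_0$. Define the \emph{deficit} $D_t=(f-X_t)^+$ in open slots, and $D_t=0$ otherwise.

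Given the past, $X_t$ dominates a $\mathrm{Bin}(b_0,p)$ variable. Since $b_0p(1-e^{-2\kappa})\ge2\kappa(1-\kappa)b_0p\ge2\kappa f$, the conditional mean of $e^{2\kappa D_t}$ is at most $2$. Over any $T$ consecutive slots, from any state,
\begin{equation}\label{eq:deficit}
\mathbb P\Bigl(\sum D_t>y\Bigr)\le2^Te^{-2\kappa y}.
\end{equation}

\paragraph{One round of the cycle.} A state is \emph{synchronized} if every carried request has generated a multiple of $H$ tokens. These requests, which must be rare, are the \emph{residents}. The next $H$ slots form a \emph{round}. If the residents would need $U$ units in its last slot, its \emph{room} is $m=(M-U)^+/(H+1)\le n$. Let $Z$ be the number of started requests that are waiting.

\begin{lemma}\label{lem:round}
In a synchronized state, let $m<z\le(1+\kappa)n$. Suppose either that $Z\ge z$, or that the first $\lceil z\rceil$ waiting requests are long and $m\ge8n/H$. Then at most $n$ long requests complete in the round. It ends in a synchronized state, with a new value
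\[
Z'\ge z+\kappa m-18n/H-D,
\]
where $D$ is the total deficit of the round.
\end{lemma}

\begin{proof}
Number the slots $1,\ldots,H$. No long request can complete before slot $H$, so at most $n$ complete. Let $S$ consist of the residents and the first $\lceil z\rceil$ waiting requests. All are candidates in slot $1$. Since $z>m$, some member of $S$ is evicted during the round. The first slot in which this happens decodes only members of $S$. By (F1), slot $H$ decodes only members of $S$ that were decoded throughout the round. The new state is therefore synchronized, and at most $m$ nonresidents are decoded in slot $H$.

Let $v$ be the number of consecutive open slots at the start of the round. Then $v<H$, since otherwise no member of $S$ is evicted. If $v=0$, then $m<8n/H$. In that case $Z\ge z$, and $Z'\ge z-m$ gives the claim.

Suppose $v\ge1$. For $u\le v$, let $N_u$ be the number of long nonresidents decoded in slot $u$, and put $N=N_v$. Then
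\[
N_1\ge z,\qquad N_{u+1}\ge N_u+f-D_{u+1}\quad(u<v),\qquad Z'\ge N-m.
\]
We may assume $N\le3n$, since otherwise $Z'\ge2n$. The carried nonresidents need $\sum_{u\le v}N_u+2N$ units in slot $v+1$. That slot is not open, so this exceeds $(H+1)m-2b_0$. Hence
\[
\sum_{u<v}N_u\ge Hm',\qquad m':=(m-17n/H)^+.
\]
The sequence $N_u+D_2+\cdots+D_u$ grows by at least $f$ per step, so its square grows by at least $2fN_u$. Therefore
\[
(N+D)^2\ge z^2+(3+2\epsilon)nm'\ge z^2+3(1+\kappa)^2nm'\ge\bigl(z+(1+\kappa)m'\bigr)^2.
\]
The last step uses $z\le(1+\kappa)n$ and $m'\le n$. Thus $N\ge z+(1+\kappa)m-18n/H-D$, which proves the lemma.
\end{proof}

\paragraph{The cycle is hard to leave.} A state is \emph{trapped} if it is synchronized and $Z\ge(1+\kappa/2)n$. A \emph{block} consists of $T=4J'^2H=O(K^{14})$ slots. It is \emph{good} if its total deficit is at most $\kappa n/8$ and fewer than $n$ rare lengths are revealed in it. By \eqref{eq:deficit} and the binomial tail bound, from any state a block fails to be good with probability at most
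\[
2^Te^{-\kappa^2n/4}+(2e\eta T)^n\le q_{\rm out}:=e^{-\kappa^2n/5}.
\]

\begin{lemma}\label{lem:stay}
A good block that begins in a trapped state ends in a trapped state, and at most $nT/H$ long requests complete in it.
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:round} successively with $z=\min\{Z,(1+\kappa)n\}$. The losses $18n/H+D$ sum to at most $\kappa n/4$ over the block, because $J'^2/H=O(K^{-2})$. Thus $z>n\ge m$ throughout, and the lemma applies in every round. If some round has $m\ge n/2$, the final value of $z$ is at least $(1+\kappa)n-\kappa n/4$, as required.

Otherwise every round has more than $M/(2L)\ge n/(2J')$ residents. The first $\lceil M/(2L)\rceil$ residents of a round always fit, so they complete within $J'$ rounds. At least $2n$ rare requests then complete in the $4J'^2$ rounds. This is impossible, since at most $n$ were known initially by (F2), and fewer than $n$ are revealed.
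\end{proof}

\paragraph{The cycle is easier to enter.} Only $O(n/J)$ rare requests are needed to fill the memory. We use them to steer the system.

\begin{lemma}\label{lem:enter}
From every state, a trapped state is reached within $T_1=O(K^{14})$ slots with probability at least $q_{\rm in}:=\exp(-Cn\log K/K)$.
\end{lemma}

\begin{proof}
We force certain outcomes when they are revealed, choosing them from the past history. Every length revealed at age $H$ is forced to equal $H$ unless stated otherwise. No request is forced to be short, so \eqref{eq:deficit} holds under the forced law. With probability at least $1/2$ under that law, the total deficit over $T_1$ slots is at most $n/(4K)$. We work on this event, and stop forcing if it fails.

\emph{Step 1: remove the known rare requests.} The first $\lfloor M/L\rfloor\ge n/(2J')$ unfinished requests are always candidates and always fit, so they complete within $L$ slots. By (F2), no known rare request remains after $2J'L$ slots.

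\emph{Step 2: clear the memory.} A slot with fewer than $n/2$ carried requests is now open. After $H-1$ consecutive open slots, at least $(H-1)f-n/(4K)>n/2$ requests are carried. So within $H$ slots there is a time when at least $n/2$ requests are carried.

Number the first $\lfloor n/2\rfloor$ of them $1,2,\ldots$, and let $t_1\le t_2\le\cdots$ be their activation slots. These slots differ by less than $H$, and the lengths of these requests are unrevealed. In each of the next $H$ slots they need at most $nH\le M$ units, so none is evicted. Let $i$ maximize $t_i-8Hi/n$. Then $i\le n/8+1$, and
\begin{equation}\label{eq:ballot}
t_{i+d}-t_i\le8Hd/n\qquad(0\le d\le n/4).
\end{equation}
Put $t^*=t_i+JH-1$. Let $g$ be the largest number such that requests $i,\ldots,i+g-1$ would fit in slot $t^*$ if they ran without interruption. Each would need more than $(J-1)H$ units, so $g\le2n/J$.

Force requests $i,\ldots,i+g$ to have length $JH$. After $H$ slots they are the first $g+1$ unfinished requests. The first $g$ are kept through slot $t^*$, and the last is evicted by then. By (F1), slot $t^*$ decodes exactly the first $g$.

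By \eqref{eq:ballot}, at least $\min\{g,un/(8H)\}$ of these complete before slot $t^*+u$, for $u\ge1$. If any remain in that slot, they need at most
\begin{equation}\label{eq:release}
M-(J-1)un/8+gu\le M-2un.
\end{equation}

\emph{Step 3: synchronize.} Let $R=\lfloor M/(JH+1)\rfloor\le2n/J$, and consider the first $R+1$ requests waiting after slot $t^*$. The first has length $JH$, and the lengths of the others are unrevealed. Force the first $\lceil3R/K\rceil$ to have length $JH$ and the rest to have length $J'H$.

All $R+1$ are candidates in slot $t^*+1$, and they need $(R+1)(u+1)\le2un$ units in slot $t^*+u$. By \eqref{eq:release}, they fit while any of the preceding $g$ requests remains. By the choice of $R$, the first $R$ are kept through slot $t^*+JH$, and the last is evicted by then. By (F1), that slot decodes exactly the first $R$. The state is now synchronized, with $R-\lceil3R/K\rceil$ residents of length $J'H$.

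\emph{Step 4: build the burst.} Force the first $\lceil5n/K\rceil$ waiting requests to be long. The present residents stay for $J'-J=K^2$ rounds, and at most one other request can become a resident. In the last slot of each of these rounds, the residents need between $(1-3/K)M-2L$ and $(1-3/K)(1+1/K)M+L$ units. Hence
\[
n/K\le m\le4n/K.
\]
Apply Lemma~\ref{lem:round} first with $z=5n/K$, and then with $z=\min\{Z,(1+\kappa)n\}$. The losses over $K^2$ rounds total at most $18K^2n/H+n/(4K)\le n/(2K)$, so $z>m$ throughout. Each round gains at least $\kappa n/K$ before truncation at $(1+\kappa)n$. At the end,
\[
Z\ge\min\{\kappa Kn,(1+\kappa)n\}-n/(2K)\ge(1+\kappa/2)n,
\]
so the state is trapped.

We forced at most $6n/K$ requests to be long or of a given rare type, each at probability at least $p\eta$. We forced at most $nT_1$ lengths to equal $H$. The probability under the original law is therefore at least
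\[
\tfrac12(p\eta)^{6n/K}(1-2\eta)^{nT_1}\ge\exp(-Cn\log K/K).\qedhere
\]
\end{proof}

\paragraph{Saturated throughput.} Starting from a trapped state, run blocks until one is not good, wait for the next trapped state, and repeat. Given the past, the number of good blocks in a repetition dominates a geometric variable with mean $1/q_{\rm out}-1$. The remaining time is dominated by $T$ plus $T_1$ times a geometric variable with mean $1/q_{\rm in}$. By the strong law, the upper long-run fraction of slots outside these good blocks is at most
\[
\frac{T+T_1/q_{\rm in}}{T(1/q_{\rm out}-1)}.
\]
For $K$ with $C\log K/K<\kappa^2/10$, this tends to $0$ as $M\to\infty$.

At most $n$ long requests complete in any slot. By Lemma~\ref{lem:stay}, their long-run completion rate is thus at most $(1+\kappa)n/H$. The started requests form an initial segment of an i.i.d.\ sequence, and at most $M/2$ of them are unfinished. So from any state, the number $S_t$ of requests started in $t$ slots satisfies, almost surely,
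\begin{equation}\label{eq:sat}
\limsup_{t\to\infty}\frac{S_t}{t}\le\frac{(1+\kappa)n}{pH}=2(1+\kappa)n\le\frac{1+\epsilon}{2}\,b^*.
\end{equation}

\paragraph{Poisson arrivals.} At any time, couple the actual system with a saturated one that has the same state and the same lengths. The next arrival batch has unbounded support, and $\lambda$ exceeds the right side of \eqref{eq:sat}. Hence, with positive probability, the next $t$ slots bring at least $S_t+b$ arrivals for every $t\ge1$. On this event the two systems coincide forever.

There are finitely many states, so this probability is at least some $q>0$, whatever the history. The event that the actual starting rate obeys \eqref{eq:sat} thus has conditional probability at least $q$ at all times. By L\'evy's zero--one law it has probability one. Subtracting from the arrival rate proves the theorem. \qed

\subsection{Proof of Theorem \ref{thm:main}}\label{app:main}

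We treat both clocks together. For the arrival clock put $b=\gamma\lambda$, so that the labels form a Poisson process of rate $b$. For the budget clock put $\tau_i=r_i$. Let $\mu=(1+\delta)\lambda$ and $\theta=\mu/b\le1$. Since $w_\theta\le w_{\lambda/b}$, condition \eqref{eq:main} gives
\begin{equation}\label{eq:mu}
\mu\,\E w_\theta\le(1-\delta)M.
\end{equation}
It also forces $\delta<1/2$, so $M$ is large when $C_0$ is. For the definitions below, extend the input to all negative times as a stationary process. The added requests do not enter the system.

\paragraph{Regular requests.} Write $o_k=G(U_k)$, where the $U_k$ are i.i.d.\ uniform on $(0,1)$ and $G$ is the quantile function of $o$. Fix a request $j$, and represent each $k<j$ by the point $(y_k,U_k)$, where $y_k=x_j-x_k$. Let $\#S$ count these points in a set $S$, and let $\pi$ be $b$ times Lebesgue measure. For a rectangle $S$, the count is Poisson with mean $\pi(S)$, or binomial with mean within $1$ of $\pi(S)$. For the arrival clock, probabilities here refer to a typical arrival.

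For $h=1,2,4,\ldots$ with $h<2L$, consider the rectangle
\[
B_h=\{(y,U):0<y<\theta h,\ h/2<G(U)\le h\}.
\]
Its mass is $N_h=\mu h\,\mathbb P(h/2<o\le h)$, so $\sum_hhN_h\le4\mu\E o^2\le8M$. Put $z=10\log M$. Divide $B_h$ into $2^d\times2^d$ congruent cells at each level $d=0,\ldots,d_h$, where $d_h$ is the first level with $4^{-d}N_h\le z$. There are at most $CM$ cells altogether. Call $j$ \emph{regular} if every cell $S$ satisfies
\begin{equation}\label{eq:cell}
|\#S-\pi(S)|\le C\bigl(\sqrt{\pi(S)z}+z\bigr),
\end{equation}
and if
\begin{equation}\label{eq:prompt}
\sum_{k<j}l_k\mathbf 1\{y_k<\theta o_k\}\le\mu\E[lo]+C\bigl(\sqrt{MLz}+Lz\bigr).
\end{equation}
The last sum is a sum of independent terms, or a compound Poisson sum. Its terms lie in $[0,L]$, and its mean is at most $\mu\E[lo]\le M$. By Bernstein's inequality, each of these conditions fails with probability at most $2e^{-z}$. If $\xi_j$ indicates that $j$ is not regular, then $\E\xi_j\le M^{-8}$.

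Call a subset of $B_h$ a \emph{staircase} if it is closed under decreasing $y$ and increasing $U$ within $B_h$.

\begin{lemma}\label{lem:stair}
If $j$ is regular, every staircase $S\subseteq B_h$ satisfies $|\#S-\pi(S)|\le C(\sqrt{N_hz}\log M+z)$.
\end{lemma}

\begin{proof}
Call a cell cut if it meets both $S$ and its complement. If a cell meets $S$, all cells strictly above it and to its left lie in $S$. Each diagonal in that direction therefore has at most one cut cell, and level $d$ has fewer than $2^{d+1}$.

A maximal cell contained in $S$ is $B_h$ itself or has a cut parent. There are at most $2^{d+2}$ such cells at level $d$. They cover $S$, apart from its portion in the cut cells of level $d_h$. Each of those has mass at most $z$ and at most $Cz$ points. By \eqref{eq:cell}, the total error is at most
\[
C\sum_{d\le d_h}2^d\bigl(2^{-d}\sqrt{N_hz}+z\bigr).
\]
Now use $d_h\le C\log M$ and $2^{d_h}\le1+2\sqrt{N_h/z}$.
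\end{proof}

\paragraph{Virtual deadlines.} Define $\sigma_1=\tau_1$ and
\begin{equation}\label{eq:sigma}
\sigma_j=\max\Bigl\{\tau_j,\ \sigma_{j-1}+\frac{x_j-x_{j-1}}{\theta}+L\xi_j\Bigr\}.
\end{equation}
The algorithm has two properties.
\begin{itemize}
\item[(P1)] Slot $t$ decodes exactly the unfinished requests with $x_i<c_t$.
\item[(P2)] If $c_t<c_{t-1}+1$, then $c_t=x_j$, where either $j$ is the lowest-numbered request evicted in slot $t$ or $r_j>t$.
\end{itemize}

\begin{lemma}\label{lem:deadline}
On every sample path, $c_t>x_i$ for every request $i$ and every slot $t\ge\sigma_i$.
\end{lemma}

\begin{proof}
Suppose that $u$ is the first slot in which this fails, say for request $i$. Let $v\le u$ be the last slot with $c_v<c_{v-1}+1$, and take $j$ from (P2). If there is none, take $v=0$ and $j=1$. In both cases $x_j=c_v\le x_i-(u-v)$. Since $\theta\le1$, \eqref{eq:sigma} gives $\sigma_j\le\sigma_i-(u-v)\le v$. Thus $r_j\le v$, and $j$ was evicted in slot $v$. The claim then already fails in slot $v$, so $v=u$. We have found a request $j$ with $\sigma_j\le u$ such that the candidates up to $j$ need more than $M$ units in slot $u$.

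For $0<y\le x_j-x_1$, let $s(y)$ be the last $s<u$ with $c_s\le x_j-y$, and put $a(y)=u-s(y)$. Put $a(y)=\infty$ for larger $y$. The function $a$ is nondecreasing, and by (P1) a candidate $k<j$ has age $a(y_k)$ in slot $u$. Minimality of $u$ gives $s(y_k)<\sigma_k$. Every candidate $k<j$ therefore satisfies
\begin{equation}\label{eq:old}
o_k\ge a(y_k)>\sigma_j-\sigma_k\ge y_k/\theta+L\xi_j.
\end{equation}
If $\xi_j=1$, there is no such candidate, and $j$ alone fits. So $j$ is regular.

Next we use the speed limit. Let $y'<y\le x_j-x_1$. We have $c_{s(y')}+1>x_j-y'$, by the definition of $s(y')$ if $s(y')<u-1$, and because $j$ is a candidate otherwise. Also $c_{s(y)}\le x_j-y$ and $c_{s(y')}-c_{s(y)}\le s(y')-s(y)$. Hence
\begin{equation}\label{eq:spread}
y-y'<a(y)-a(y')+1.
\end{equation}

For integers $q\ge1$, let
\[
S_q=\{(y,U):0<y<\theta G(U),\ q\le a(y)\le G(U)\}.
\]
By \eqref{eq:old}, the ages of the candidates before $j$ sum to at most $\sum_q\#S_q$. By \eqref{eq:spread}, the section of $S_q$ at a height with $G(U)=o\ge q$ has length at most $\min\{o-q+1,\theta o\}$. Therefore
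\[
\sum_q\pi(S_q)\le b\,\E\sum_{q=1}^{o}\min\{o-q+1,\theta o\}=\mu\,\E[w_\theta-lo].
\]
The set $S_q$ lies in the union of the $B_h$ with $h\ge q$. Within $B_h$ it is the difference of two nested staircases: $\{y<\theta G(U),\ a(y)\le G(U)\}$ and its intersection with $\{a(y)<q\}$. Lemma~\ref{lem:stair} and the Cauchy--Schwarz inequality, with $\sum_hh\le4L$, give
\[
\sum_q\bigl(\#S_q-\pi(S_q)\bigr)\le C\sum_hh\bigl(\sqrt{N_hz}\log M+z\bigr)\le C\bigl(\sqrt{MLz}\log M+Lz\bigr).
\]
By \eqref{eq:old}, the prompts of these candidates are bounded by \eqref{eq:prompt}. Request $j$ needs at most $L$ units. The candidates up to $j$ thus need at most
\[
\mu\,\E w_\theta+C\sqrt{ML\log^3M}\le M,
\]
by \eqref{eq:mu} and the choice of $C_0$. This is a contradiction.
\end{proof}

\paragraph{Stability.} By the lemma and (P1), request $i$ completes by slot $\lceil\sigma_i\rceil+o_i-1$. Let
\[
Y_t=\sum_{j:\,r_j=t}\Bigl(\frac{x_j-x_{j-1}}{\theta}+L\xi_j\Bigr).
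\]
This sequence is stationary and ergodic, being a shift-equivariant function of the i.i.d.\ inputs of the slots. Since $\lambda,L\le M$ and $\delta\ge M^{-1/2}$,
\[
\E Y_t\le(1+\delta)^{-1}+\lambda LM^{-8}<1.
\]
Unfolding \eqref{eq:sigma} shows that every request with $r_i=t$ satisfies
\[
\sigma_i-t\le\sup_{s\le t}\Bigl\{\sum_{v=s}^{t}Y_v-(t-s)\Bigr\}.
\]
The right side is finite almost surely by the ergodic theorem, and its law does not depend on $t$. The latencies are therefore tight. \qed

\subsection{Proof of Proposition \ref{prop:tight}}

We have $M=lN+\sum_{a=1}^{o}\min\{ab,N\}$. Split the requests into consecutive groups of size $N$. Consider the schedule that starts group $g=0,1,\ldots$ at rate $b$ per slot, beginning in slot $go+1$. In slot $(g+1)o$, group $g$ uses exactly $M$ units. In slot $go+u$ with $1\le u<o$, the schedule uses at most
\[
M+uN-o\min\{ub,N\}\le M.
\]
Indeed, relative to the preceding peak each age has grown by $u$, and each completed request has been replaced by one that is younger by $o$. For $g=0$ the usage is no larger.

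With positive probability, at least $\mu t+N$ requests arrive by slot $t$ for every $t\ge1$. On this event each group is present when it is due, and \Replay{} completes requests according to this schedule. To see this, suppose that after slot $go$ the cursor is at the first label of group $g$. The group starts on time and is never evicted, since the schedule fits and later requests are evicted first. In slot $(g+1)o$ no later request fits. Since $N/b\le o$, the cursor ends that slot at the first label of group $g+1$, which completes the induction.

The completion rate on this event is $\mu<\lambda$, so the latencies tend to infinity. \qed

\subsection{Proof of Proposition \ref{prop:count}}

Use $x_i=(i-1)/b$, and take $\mu$ and $\theta$ as in Appendix~\ref{app:main}. Put $c_0=x_1$, and let $c_t$ be the label of the first unfinished request, arrived or not, that \Count{} does not decode in slot $t$. Then (P1) holds. If this request has arrived and was not evicted, then $b$ waiting requests were activated before it, so $c_t\ge c_{t-1}+1$. This proves (P2).

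Now call $j$ regular if
\[
L+\sum_{k<j}(l_k+o_k)\mathbf 1\{y_k<\theta o_k\}\le M.
\]
The sum has independent terms in $[0,L]$ and mean at most $\mu\E[o(l+o)]\le(1-\delta)M$. Bernstein's inequality again gives $\E\xi_j\le M^{-8}$.

The proof of Lemma~\ref{lem:deadline} up to \eqref{eq:old} uses only (P1) and (P2). By \eqref{eq:old}, the candidates up to $j$ fit whether or not $j$ is regular. So the lemma holds, and stability follows as before. The last assertion follows from $o(l+o)\le2w$. \qed

\subsection{Proof of Theorem \ref{thm:curve}}

Both policies start at most $b$ requests per slot, so $\Phi(\beta)\le\beta$. For fixed $\nu$, $\delta\to0$ as $M\to\infty$. Proposition~\ref{prop:count} gives $\Phi_{\Count}(\beta)\ge\min\{\beta,\frac12\}$. Theorem~\ref{thm:bad}, with $\epsilon\to0$, gives $\Phi_{\Count}(\beta)\le\frac12$ for $\beta>\frac34$.

By Theorem~\ref{thm:main} and \eqref{eq:wtheta}, \Replay{} is stable at large memory whenever $\rho<\beta$ and $\rho(2-\rho/\beta)<1$. For $\beta\le1$ this covers every $\rho<\beta$. For $\beta>1$ it covers every $\rho<\beta-\sqrt{\beta^2-\beta}$.

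For the matching upper bound, let $\beta>1$ and give all requests lengths $(1,o)$. The function $\theta w_\theta/w$ increases continuously from $0$ to $1$, so it equals $1/\beta$ at some $\theta_o\in(0,1)$. Apply Proposition~\ref{prop:tight} with $N=\lfloor\theta_obo\rfloor$ and $b\to\infty$. Then $b/b^*\to\beta$ and $\limsup\lambda^*/b^*\le\beta\theta_o$. As $o\to\infty$, Riemann summation shows that $\theta w_\theta/w\to\theta(2-\theta)$ uniformly. Hence $\theta_o\to1-\sqrt{1-1/\beta}$, as required. \qed

\subsection{Proof of Theorem \ref{thm:clock}}

Stability was proved in Appendix~\ref{app:main}. Put $V_j=\sigma_j-\tau_j$, $\Delta_j=\tau_j-\tau_{j-1}$ and $\delta'=\delta/(1+\delta)$. Since $\gamma\theta=1+\delta$, recursion \eqref{eq:sigma} becomes
\[
V_1=0,\qquad V_j=(V_{j-1}+L\xi_j-\delta'\Delta_j)^+.
\]
If $V_j=0$, request $j$ has latency $o_j$ by Lemma~\ref{lem:deadline}. Summing the recursion gives
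\[
\delta'\sum_{j=2}^{N}\Delta_j\mathbf 1\{V_j>0\}\le L\sum_{j=2}^{N}\xi_j.
\]
The long-run fraction of requests with $\Delta_j\le1/(2\lambda M)$ is at most $1/(2M)$. By the last inequality and the ergodic theorem, the fraction with $V_j>0$ and a larger gap is at most $2\lambda ML\,M^{-8}/\delta'\le1/(2M)$. This proves the latency claim.

Finally, for $\gamma=1+\delta$, \eqref{eq:wtheta} gives $w_{1/\gamma}\le(1+\delta)w$. The hypothesis then follows from $\rho\le1-3\delta$. \qed

\end{document}
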